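# WHICH MAPPINGS ARE BEST APPROXIMATION OPERATORS OF LIPSCHITZ CONVEX-VALUED MAPPINGS IN HILBERT SPACES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point algorithms for a multivalued mapping $S$ often use it only through its best approximation operator $P_S$. We study the inverse problem for mappings whose values are closed convex subsets of a Hilbert space. A mapping $T$ equals $P_S$ for some Lipschitz $S$ if and only if $\langle x-Tx,Ty-Tx\rangle\le L\|x-Tx\|\|x-y\|$ for some $L$ and all $x,y$. The least Lipschitz constant of $S$ is determined by inequalities on finite trees, and is at most $1+6\sqrt L+30L$. If $T$ is a $\kappa$-demicontractive self-mapping of a closed convex set and $L\le1/64$, it is at most $\frac{1+\kappa}{3+\kappa}+13L^{1/4}$. The leading terms of both bounds are sharp as $L\downarrow0$. In $\mathbb R^d$, the least constant is determined, up to a factor depending on $d$, by the restrictions of $T$ to sets of $2^{d-1}+1$ points. This number cannot be lowered.

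**Keywords.** Best approximation operator; Demicontractive mapping; Finiteness principle; Lipschitz selection; Multivalued nonexpansive mapping.

**2020 Mathematics Subject Classification.** 47H04, 47H09, 41A65, 54C65.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $X\subset H$ be nonempty, and let $CC(H)$ be the family of nonempty closed convex subsets of $H$. The *best approximation operator* of $S:X\to CC(H)$ is
$$P_S(x)=\text{the point of } Sx \text{ nearest to } x. \tag{1.1}$$
It has the same fixed points as $S$. Passing from $S$ to $P_S$ is a standard way to avoid the endpoint condition, which requires $Sp=\{p\}$ at fixed points; see [2, 3].

In 2023, Uzor, Alakoya and Mewomo [1] gave a strongly convergent method for a split equilibrium problem, a variational inclusion and a multivalued fixed point problem. Their Corollary 4.2 assumes that each $P_{S_i}$ is demicontractive, and the algorithm there sees $S_i$ only through $P_{S_i}$. They also recall from [3] that $P_S$ can be nonexpansive when $S$ is not. Many mappings share one best approximation operator, so an irregular $S$ may be replaceable by a regular one without changing any iterate. This suggests the following question.

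*Which mappings $T:X\to H$ are of the form $P_S$ with $S:X\to CC(H)$ Lipschitz, nonexpansive or a contraction, and how many values of $T$ must be compared at a time to tell?*

For constant $S$, Zarantonello [4] showed that metric projections are characterized by $\langle x-Tx,Ty-Tx\rangle\le0$. For moving sets, the classical results go in the direct sense. Projections depend on the set in a locally $\frac12$-Hölder way (see [5]), and $P_S$ need not be Lipschitz when $S$ is. Thus one cannot simply take $S=T$. The strongest applicable result we know is the finiteness principle of Fefferman and Shvartsman [6]. In $\mathbb R^d$ it uses $2^d$ points, a number that is sharp for general selection problems [6, 7], and its constants depend on $d$. We know of no earlier treatment of the inverse problem for (1.1). The "best approximation mappings" of [8] are a different notion.

Let $\Lambda(T)\in[0,+\infty]$ be the infimum of the Lipschitz constants of all $S:X\to CC(H)$ with $P_S=T$, and put
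$$\Lambda_N(T)=\sup\{\Lambda(T|_Y):Y\subset X,\ 1\le|Y|\le N\}.$$
We shall see that $\Lambda_2(T)\le L$ means exactly that
$$\langle x-Tx,Ty-Tx\rangle\le L\|x-Tx\|\,\|x-y\|,\quad\forall x,y\in X. \tag{1.2}$$
Our results are the following:

(i) $\Lambda(T)$ is given exactly by inequalities on finite trees (Theorem 3.1).

(ii) In every dimension, (1.2) implies $\Lambda(T)\le1+6\sqrt L+30L$ (Theorem 3.2).

(iii) If $T$ is a $\kappa$-demicontractive self-mapping of a closed convex set, then (1.2) with $L\le1/64$ implies $\Lambda(T)\le\frac{1+\kappa}{3+\kappa}+13L^{1/4}$. The first term is sharp (Theorem 4.1 and Example 5.1).

(iv) In $\mathbb R^d$, $\Lambda(T)\le\gamma_d\Lambda_N(T)$ for $N=2^{d-1}+1$ (Theorem 4.2).

(v) For $d\ge2$ and $N=2^{d-1}$, there are mappings $T:\mathbb R^d\to\mathbb R^d$ with $\Lambda_N(T)$ arbitrarily small and $\Lambda(T)>1$ (Theorem 5.1).

The values of $S$ are not required to lie in $X$, and they may be unbounded unless we say otherwise.

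Section 2 collects the tools. Section 3 proves the two characterizations, and Section 4 treats small Lipschitz constants. Section 5 contains the sharpness examples, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\mathbb B$ for the closed unit ball and $P_K$ for the metric projection onto $K\in CC(H)$. The mappings $P_K$, $I-P_K$ and $2P_K-I$ are nonexpansive. We use these facts, support functions and Kirszbraun's extension theorem as in [9], and also Helly's theorem.

A mapping $S:X\to CC(H)$ is *$\ell$-Lipschitz* for the Pompeiu–Hausdorff distance if and only if $Sx\subset Sy+\ell\|x-y\|\mathbb B$ for all $x,y\in X$. Given $T:X\to H$, put
$$v_x=x-Tx,\qquad\delta_x=\|v_x\|,\qquad\Pi(x)=\{z\in H:\langle v_x,z-Tx\rangle\le0\}.$$
Let $u_x=v_x/\delta_x$ if $\delta_x>0$, and $u_x=0$ otherwise. We say that $S$ *represents* $T$ if $P_S=T$. This is equivalent to
$$Tx\in Sx\subset\Pi(x),\quad\forall x\in X. \tag{2.1}$$
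For $x_0\in Y\subset X$, a mapping $g:Y\to H$ is *admissible at $x_0$* if $g(x_0)=Tx_0$ and $g(x)\in\Pi(x)$ for all $x\in Y$.

For $0\le\kappa<1$, $T$ is *$\kappa$-demicontractive* if $Fix(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\kappa\delta_x^2$ for all $x\in X$ and $p\in Fix(T)$. Expanding the square gives the well-known equivalent form (see, e.g., [10])
$$\langle v_x,p-Tx\rangle\le c\,\delta_x^2,\qquad c=\tfrac{1+\kappa}2. \tag{2.2}$$

**Lemma 2.1.** [6] *For each $d$ there is a constant $\Gamma_d$ with the following property. Let $\Phi$ map a metric space into the nonempty compact convex subsets of $\mathbb R^d$. If the restriction of $\Phi$ to every set of at most $2^d$ points has an $\ell$-Lipschitz selection, then $\Phi$ has a $\Gamma_d\ell$-Lipschitz selection.*

This lemma is used only in Theorem 4.2.

**Lemma 2.2.** *Suppose that for each $x_0\in X$ there is an $\ell$-Lipschitz $g_{x_0}:X\to H$ admissible at $x_0$. Then $T$ has an $\ell$-Lipschitz representation.*

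*Proof.* The mapping $Sx=\overline{\operatorname{co}}\{g_{x_0}(x):x_0\in X\}$ satisfies (2.1). The closed convex set $Sy+\ell\|x-y\|\mathbb B$ contains every $g_{x_0}(x)$, so it contains $Sx$. □

**Lemma 2.3.** *We have $\Lambda_2(T)\le L$ if and only if (1.2) holds. In that case, for $x,y\in X$ and $r=\|x-y\|$,*

(i) $|\delta_x-\delta_y|\le(1+L)r$;

(ii) $\langle u_y,v_x\rangle\ge\delta_x-2(1+L)r$;

(iii) $\|Tx-Ty\|\le r+\min\{L,1\}(\delta_x+\delta_y)$.

*Proof.* Inequality (1.2) says that $\operatorname{dist}(Ty,\Pi(x))\le Lr$, so it is necessary by (2.1). For sufficiency on a pair $\{x_0,x\}$, apply Lemma 2.2 with $g_{x_0}(x_0)=Tx_0$ and $g_{x_0}(x)=P_{\Pi(x)}Tx_0$.

Next,
$$\delta_x\ge\langle u_y,v_x\rangle=\delta_y+\langle u_y,x-y\rangle-\langle u_y,Tx-Ty\rangle\ge\delta_y-(1+L)r.$$
This gives (i) by symmetry, and then (ii). Adding (1.2) for $(x,y)$ and $(y,x)$ yields
$$\|Tx-Ty\|^2\le r\|Tx-Ty\|+Lr(\delta_x+\delta_y).$$
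If $\|Tx-Ty\|>r$, division gives $\|Tx-Ty\|\le r+L(\delta_x+\delta_y)$. The triangle inequality gives the same bound with $1$ in place of $L$. □

## 3. THE CHARACTERIZATIONS

A *weighted tree* is a finite tree with root $o$ in which each vertex $a$ carries a point $x_a\in X$ and a weight $\lambda_a\ge0$. Points may be repeated. Let $w_a$ be the sum of $\lambda_bv_{x_b}$ over $b=a$ and all descendants $b$ of $a$. With $a^-$ denoting the parent of $a$, the *cost* of the tree is
$$W=\sum_{a\ne o}\|w_a\|\,\|x_a-x_{a^-}\|.$$
The next proof is modelled on Rockafellar's construction for cyclically monotone operators [11]. Trees are also used to build Hausdorff–Lipschitz mappings in [6].

**Theorem 3.1.** *A mapping $T:X\to H$ has an $\ell$-Lipschitz representation if and only if every weighted tree satisfies*
$$\sum_a\lambda_a\langle v_{x_a},Tx_o-Tx_a\rangle\le\ell W. \tag{3.1}$$
*In particular, $\Lambda(T)=\sup_N\Lambda_N(T)$, and the infimum defining $\Lambda(T)$ is attained when it is finite.*

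*Proof.* Let $S$ be an $\ell$-Lipschitz representation. Put $z_o=Tx_o$, and choose successively $z_a\in Sx_a$ with $\|z_a-z_{a^-}\|\le\ell\|x_a-x_{a^-}\|$. Since $z_a\in\Pi(x_a)$, the left side of (3.1) is at most
$$\sum_a\lambda_a\langle v_{x_a},z_o-z_a\rangle=\sum_{a\neq o}\langle w_a,z_{a^-}-z_a\rangle\le\ell W.$$

Conversely, let $h(x,w)$ be the infimum of $\sum_a\lambda_a\langle v_{x_a},Tx_a\rangle+\ell W$ over the trees with $x_o=x$ and $w_o=w$, where $\inf\emptyset=+\infty$. By (3.1), $h(x,w)\ge\langle w,Tx\rangle$. Scaling weights and merging roots shows that $h(x,\cdot)$ is sublinear. Its lower semicontinuous envelope is therefore the support function of a closed convex set $Sx$ containing $Tx$.

A one-vertex tree gives $h(x,v_x)\le\langle v_x,Tx\rangle$, so $Sx\subset\Pi(x)$. Adding a new root of weight zero gives $h(x,w)\le h(y,w)+\ell\|w\|\|x-y\|$. This inequality passes to the envelopes, so $S$ is $\ell$-Lipschitz. □

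Inequality (1.2) is the case of one edge. It already suffices for the existence of a Lipschitz representation.

**Theorem 3.2.** *Let $T:X\to H$ satisfy (1.2) with $L>0$. Then $T$ has a $(1+6\sqrt L+30L)$-Lipschitz representation that has bounded values and satisfies the endpoint condition.*

*Proof.* Put
$$m=\min\{L,1\},\quad q=\sqrt m,\quad\rho=2q+2m,\quad L_1=3m(1+L),\quad L_2=1+\rho(1+L).$$
Note that $L_1\ge L+2m(1+L)$. For $x\in X$ and $z\in H$, define
$$\varphi(x,z)=\sup_{y\in X}\max\left\{\frac{\langle u_y,z-Ty\rangle}{L_1}-\|x-y\|,\ \frac{\|z-Ty\|-\|x-y\|-m\delta_y-\rho\delta_x}{L_2}\right\}.$$
By (1.2) and Lemma 2.3(iii), $\varphi(x,Tx)\le0$. Hence $\varphi$ is finite, and it is convex and continuous in $z$. By Lemma 2.3(i), it is $1$-Lipschitz in $x$.

Set $Sx=\{z:\varphi(x,z)\le0\}$. Taking $y=x$ gives
$$Tx\in Sx\subset\Pi(x)\cap\big(Tx+(m+\rho)\delta_x\mathbb B\big). \tag{3.2}$$
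Thus $S$ represents $T$, has bounded values and satisfies the endpoint condition.

Let $\ell=(1+2q)\max\{6q(1+L),L_2\}$. We claim that
$$\operatorname{dist}(z,Sx)\le\ell\,\varphi(x,z)\quad\text{whenever }\varphi(x,z)>0. \tag{3.3}$$
If $\delta_x=0$, then $Sx=\{x\}$ and $\|z-x\|\le L_2\varphi(x,z)$, as required.

If $\delta_x>0$, we use Robinson's error bound argument [12] at the point $s=Tx-mv_x$. With $r=\|x-y\|$, (1.2) and Lemma 2.3 give
$$\langle u_y,s-Ty\rangle\le L_1r-m\delta_x,\qquad\|s-Ty\|\le r+m\delta_y+2m\delta_x.$$
Hence $\varphi(x,s)\le-a$, where
$$a=\delta_x\min\Big\{\frac1{3(1+L)},\frac{2q}{L_2}\Big\}.$$
By convexity, $w=s+\frac a{a+\varphi(x,z)}(z-s)$ lies in $Sx$. By (3.2), $\|w-s\|\le(\rho+2m)\delta_x=2q(1+2q)\delta_x$. Therefore
$$\|z-w\|=\frac{\varphi(x,z)}a\|w-s\|\le\ell\,\varphi(x,z),$$
which proves (3.3).

If $z\in Sx'$, then $\varphi(x,z)\le\|x-x'\|$. So (3.3) shows that $S$ is $\ell$-Lipschitz. For $L\le1$ we have $L=q^2$, and expansion gives $\ell\le\max\{6q+30q^2,\ 1+4q+22q^2\}$. For $L\ge1$ we have $\ell=18+18L$. In both cases $\ell\le1+6\sqrt L+30L$. □

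**Remark 3.1.** If $L=0$, the constant mapping $Sx=\overline{\operatorname{co}}\,T(X)$ represents $T$, so $\Lambda(T)=0$. Yet the bound of Theorem 3.2 tends to $1$ as $L\downarrow0$. Theorem 5.1 shows that this jump is unavoidable when $\dim H\ge2$.

## 4. THE CONTRACTION ANALYSIS

We give two sufficient conditions for representation by a contraction. Three lemmas come first.

**Lemma 4.1.** *Let $C\in CC(H)$, and let $T:C\to C$ be demicontractive and satisfy (1.2) with $L\le1/64$. Then $F=Fix(T)$ is closed and convex. With $\eta=2\sqrt L$, $n_x=x-P_Fx$ and $D_x=\|n_x\|$, we have*
$$\|Tx-P_Fx\|\le\eta D_x,\qquad|\delta_x-D_x|\le\eta D_x,\qquad\langle u_x,n_x\rangle\ge(1-\eta)D_x.$$

*Proof.* Since $c<1$, $F$ is exactly the set of $p\in C$ that satisfy (2.2) for all $x\in C$. So it is closed and convex.

Applying (1.2) to the pair $(Tx,x)$ gives $\delta_{Tx}\le L\delta_x$. Hence $T^kx$ converges, and its limit lies in $F$ by Lemma 2.3(i). It follows that $D_{Tx}\le L\delta_x/(1-L)$. Lemma 2.3(i) also gives $\delta_x\le(1+L)D_x$.

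Let $e=Tx-P_Fx=n_x-v_x$. The projection inequality gives $\langle n_x,e\rangle\le D_xD_{Tx}$. Inequality (1.2) with $y=P_Fx$ gives $-\langle v_x,e\rangle\le L\delta_xD_x$. Adding these,
$$\|e\|^2\le L(1+L)\frac{2-L}{1-L}D_x^2\le\eta^2D_x^2.$$
This proves the first two estimates. For the third, note that $\langle u_x,n_x\rangle\ge0$ and $D_x^2-\langle u_x,n_x\rangle^2\le\|n_x-v_x\|^2\le\eta^2D_x^2$. □

The next two lemmas adapt Shvartsman's method of applying Helly's theorem at a vertex of high degree [7]. The saving comes from the prescribed point $x_0$, which supplies one extra branch.

**Lemma 4.2.** *Let $k\ge1$, and let $Z\subset H$ be finite with $|Z|>2^{k-1}$. There are $z\in Z$ and a partition of $Z\setminus\{z\}$ into nonempty blocks $Z_1,\dots,Z_k$ such that $\|x-z\|\le|Z|\,\|x-x'\|$ whenever $x,x'$ lie in different blocks.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. The graph that joins points at distance less than $\operatorname{diam}Z/|Z|$ is disconnected. Hence $Z$ splits into nonempty sets $A$ and $B$ at distance at least $\operatorname{diam}Z/|Z|$ from each other. We may assume $|A|>2^{k-2}$. Apply the induction hypothesis to $A$, and put $Z_k=B$. □

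Let $\Sigma_n$ be the infimum of those $\ell$ such that, whenever $x_0\in Y\subset X$ and $|Y|\le n$, some $\ell$-Lipschitz mapping on $Y$ is admissible at $x_0$.

**Lemma 4.3.** *We have $\Sigma_n\le n\Lambda_n(T)$. If $H=\mathbb R^d$ and $n\ge2^{d-1}+2$, then $\Sigma_n\le2^{n+1}\Sigma_{n-1}$.*

*Proof.* Let $S$ be an $\ell$-Lipschitz representation of $T|_Y$, where $|Y|\le n$. Starting from $g(x_0)=Tx_0$, select $g(x)\in Sx$ along a minimal spanning tree of $Y$, so that $g$ is $\ell$-Lipschitz on each edge. Every edge of the path from $x$ to $x'$ has length at most $\|x-x'\|$. So $g$ is $n\ell$-Lipschitz, which proves the first assertion.

For the second, let $\ell>\Sigma_{n-1}$, $|Y|=n$, $x_0\in Y$ and $Z=Y\setminus\{x_0\}$.

Suppose first that $Z$ splits into nonempty sets $Z',Z''$ with $\|x''-x_0\|\ge2\|x'-x_0\|$ for all $x'\in Z'$ and $x''\in Z''$. Glue together $\ell$-Lipschitz mappings on $Z'\cup\{x_0\}$ and $Z''\cup\{x_0\}$ that are admissible at $x_0$. The result is $3\ell$-Lipschitz, because $\|x'-x_0\|+\|x''-x_0\|\le3\|x'-x''\|$.

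Otherwise, the distances from $x_0$ to the points of $Z$ differ by a factor of at most $2^{n-2}$. Apply Lemma 4.2 with $k=d$, and add the block $Z_0=\{x_0\}$. Then
$$\|x-z\|\le2^n\|x-x'\|\quad\text{for }x,x'\text{ in different blocks among }Z_0,\dots,Z_d. \tag{4.1}$$
Put $\Phi(x_0)=\{Tx_0\}$ and $\Phi(x)=\Pi(x)$ for $x\in Z$. For $0\le i\le d$, let $K_i$ be the set of values $g(z)$ of the $\ell$-Lipschitz mappings $g$ on $Z_i\cup\{z\}$ with $g(x)\in\Phi(x)$ for $x\in Z_i$. Put $K_{d+1}=\Pi(z)$. These $d+2$ sets are convex, and any $d+1$ of them meet:

- If $K_i$ with $1\le i\le d$ is omitted, use an $\ell$-Lipschitz mapping on $Y\setminus Z_i$ admissible at $x_0$.
- If $K_0$ is omitted, use one on $Z$ admissible at $z$.
- If $K_{d+1}$ is omitted, use one on $Y\setminus\{z\}$ admissible at $x_0$, and extend it to $z$ by Kirszbraun's theorem.

By Helly's theorem, all the $K_i$ have a common point. The corresponding mappings glue to a mapping on $Y$ that is admissible at $x_0$. By (4.1), it is $2^{n+1}\ell$-Lipschitz. □

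**Theorem 4.1.** *Let $C\in CC(H)$, and let $T:C\to C$ be $\kappa$-demicontractive and satisfy (1.2) with $L\le1/64$. Then*
$$\Lambda(T)\le\frac{1+\kappa}{3+\kappa}+13L^{1/4}.$$
*In particular, if $L\le10^{-6}$, then $T=P_S$ for a contraction $S:C\to CC(H)$.*

*Proof.* By Remark 3.1 we may assume $L>0$. Keep the notation of Lemma 4.1, and put
$$\varepsilon=\sqrt\eta\le\tfrac12,\qquad\theta=\frac c{1+c}=\frac{1+\kappa}{3+\kappa}<\tfrac12.$$
For $a\ge0$, let $m_a(x)=P_{a\mathbb B}(n_x)$. This is nonexpansive in $x$ and $1$-Lipschitz in $a$. Moreover,
$$P_F-m_a=(2P_F-I)\circ P_{F+a\mathbb B}$$
is nonexpansive.

Fix $x_0\in C$, and write $p=P_Fx_0$ and $r=r(x)=\|x-x_0\|$. Let $b(x)=(1-r/D_{x_0})^+(Tx_0-p)$, with $b=0$ if $x_0\in F$. By Lemma 4.1, $b$ is $\eta$-Lipschitz, $b(x_0)=Tx_0-p$, and
$$\|b(x)\|\le\eta(D_{x_0}-r)^+\le\eta D_x.$$
Define
$$g_0(x)=p+b(x)-c\,m_{\varepsilon r}(x),\qquad g_1(x)=P_Fx+b(x),$$
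$$g(x)=(1-\theta)g_0(x)+\theta g_1(x)-4\varepsilon\,m_r(x).$$
Then $g(x_0)=Tx_0$. Since $(1-\theta)c=\theta$,
$$g=(1-\theta)p+\theta(P_F-m_{\varepsilon r})+b-4\varepsilon m_r.$$
So the Lipschitz constant of $g$ is at most
$$\theta(1+\varepsilon)+\varepsilon^2+8\varepsilon\le\theta+9\varepsilon\le\theta+13L^{1/4}.$$

By Lemma 2.2, it remains to prove that $g(x)\in\Pi(x)$ for $x\notin F$. Write $D=D_x$, $\mu=\min\{D,r\}$ and $V_i=\langle u_x,g_i(x)-Tx\rangle$. By (1.2),
$$\langle u_x,p+b(x)-Tx\rangle\le\langle u_x,Tx_0-Tx\rangle+\eta r\le2\varepsilon^2r. \tag{4.2}$$

We first bound $V_0$. If $D\le\varepsilon r$, then $\mu=D$ and $m_{\varepsilon r}(x)=n_x$. By (2.2) and Lemma 4.1,
$$V_0\le c\delta_x+\eta D-c(1-\eta)D\le3\eta D\le2\varepsilon\mu.$$
If $D>\varepsilon r$, then $\mu\ge\varepsilon r$. Since $\langle u_x,m_{\varepsilon r}(x)\rangle\ge0$, (4.2) again gives $V_0\le2\varepsilon\mu$.

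Next we bound $V_1$. If $r\ge\varepsilon D$, then $V_1\le2\eta D\le2\varepsilon\mu$. If $r<\varepsilon D$, then $\mu=r$. Since $\langle n_{x_0},P_Fx-p\rangle\le0$,
$$\langle v_x,P_Fx-p\rangle\le\langle n_x-n_{x_0},P_Fx-p\rangle+\eta Dr\le r^2+\eta Dr\le\tfrac32\varepsilon Dr.$$
Dividing by $\delta_x\ge\frac34D$ and adding (4.2), we get $V_1\le3\varepsilon\mu$.

Finally, $\langle u_x,m_r(x)\rangle\ge\frac34\mu$ by Lemma 4.1. Hence $\langle u_x,g(x)-Tx\rangle\le3\varepsilon\mu-3\varepsilon\mu=0$. □

**Theorem 4.2.** *For each $d\ge1$ there is a constant $\gamma_d$ such that, for every nonempty $X\subset\mathbb R^d$ and every $T:X\to\mathbb R^d$,*
$$\Lambda(T)\le\gamma_d\,\Lambda_{2^{d-1}+1}(T).$$

*Proof.* Repeated use of Lemma 4.3 gives $\Sigma_{2^d+1}\le C_d\Lambda_{2^{d-1}+1}(T)$, where $C_d$ depends only on $d$. Assume that this quantity is finite, and fix $\ell>\Sigma_{2^d+1}$ and $x_0\in X$. Put
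$$\Phi(x)=\Pi(x)\cap\big(Tx_0+\ell\|x-x_0\|\mathbb B\big).$$
If $|Y|\le2^d$, there is an $\ell$-Lipschitz mapping on $Y\cup\{x_0\}$ admissible at $x_0$, and it is a selection of $\Phi$. In particular, the compact convex sets $\Phi(x)$ are nonempty. Lemma 2.1 gives a $\Gamma_d\ell$-Lipschitz selection of $\Phi$ on $X$, which is admissible at $x_0$. Lemma 2.2 completes the proof. □

**Remark 4.1.** Theorem 3.2 extends the characterization in [4] from fixed sets to moving sets. Theorems 3.2 and 4.1 use two points and hold in infinite dimensions, where Lemma 2.1 is unavailable. For the present problem, Theorem 4.2 lowers the number $2^d$ of [6] to $2^{d-1}+1$.

## 5. SHARPNESS EXAMPLES

**Example 5.1.** The term $\frac{1+\kappa}{3+\kappa}$ in Theorem 4.1 cannot be reduced. Let $c=\frac{1+\kappa}2$, $0<h\le\frac12$, $C=[0,1]\times[-h,h]$, and
$$T(s,y)=\big(s-cy^2\min\{1,s/h\},\ 0\big).$$
This is a $2$-Lipschitz mapping of $C$ into $Fix(T)=[0,1]\times\{0\}$. For $x=(s,y)$ and $p\in Fix(T)$, we have $\langle v_x,p-Tx\rangle\le cy^2\le c\delta_x^2$. So $T$ is $\kappa$-demicontractive. The first coordinate of $u_x$ lies in $[0,h]$, so (1.2) holds with $L=2h$.

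Let $S$ be an $\ell$-Lipschitz representation. Since $(1,0)\in S(1,0)$, some $z=(z_1,z_2)\in S(h,0)$ has $z_1\ge1-\ell$. This point lies within $\ell h$ of both half-planes $\Pi(h,\pm h)$, so
$$ch(z_1-h+ch^2)\pm z_2\le\ell h\sqrt{1+c^2h^2}.$$
Adding the two inequalities gives $c(1-\ell-h)\le\ell(1+h)$. Therefore
$$\Lambda(T)\ge\frac{c(1-h)}{1+c+h}\longrightarrow\frac{1+\kappa}{3+\kappa}\quad\text{as }h\to0.$$

The second example rests on a system of half-spaces in the spirit of the sharpness examples for selection problems in [7].

**Lemma 5.1.** *Let $m\ge1$, $N=2^m$ and $\varepsilon>0$. There are distinct $t_1,\dots,t_N>0$ and nonzero $w_1,\dots,w_N\in\mathbb R^m$ such that the inequalities*
$$\langle w_i,f(t_i)\rangle\le-1 \tag{5.1}$$
*have the following properties:*

(a) *no $\varepsilon^{-1}$-Lipschitz $f:\{t_1,\dots,t_N\}\to\mathbb R^m$ satisfies all of them;*

(b) *for each $j$, some bounded $\varepsilon$-Lipschitz $f_j:\mathbb R\to\mathbb R^m$ satisfies those with $i\ne j$.*

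*Proof.* For $m=1$, take $t_1=1$, $t_2=1+\varepsilon$, $w_1=1$ and $w_2=-1$.

Now take a system $(t_i,w_i)$ for $m$ and $\varepsilon/4$. For small $\rho>0$, put
$$t_i^+=\rho t_i,\qquad t_i^-=\rho t_i+\varepsilon,\qquad w_i^\pm=(w_i/\rho,\pm1).$$
For $f=(f',f'')$ with values in $\mathbb R^m\times\mathbb R$, the new inequalities read
$$\langle w_i,f'(t_i^\pm)\rangle\le-\rho\big(1\pm f''(t_i^\pm)\big).$$

Suppose that an $\varepsilon^{-1}$-Lipschitz $f$ satisfies all of them. Then $(1+f''(t_1^+))+(1-f''(t_1^-))\ge1$. If $\rho\max_it_i\le\varepsilon/4$, it follows that for one of the two signs $1\pm f''(t_i^\pm)\ge\frac14$ for all $i$. The mapping $t_i\mapsto4f'(t_i^\pm)/\rho$ then contradicts (a) for the old system.

If $t_j^+$ is omitted, put $f(t_i^+)=(2\rho f_j(t_i),1)$ and $f(t_i^-)=(0,1)$. The remaining inequalities hold, and $f$ is $\varepsilon$-Lipschitz for small $\rho$. Extend it linearly between the nodes and by constants outside them. The case of $t_j^-$ is symmetric. □

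**Theorem 5.1.** *Let $d\ge2$ be an integer, $\dim H\ge d$, $N=2^{d-1}$ and $0<\alpha\le\frac12$. There is a Lipschitz mapping $\widetilde T:H\to H$ with $\Lambda_N(\widetilde T)\le2\alpha$ that is not the best approximation operator of any nonexpansive mapping from $H$ to $CC(H)$.*

*Proof.* First let $H=\mathbb R^{d-1}\times\mathbb R$, with points $(\zeta,s)$ and standard basis $e_1,\dots,e_d$. We perturb the projection onto a thin cone at $N$ places and then apply a shear.

**Step 1. The perturbed projection.** Apply Lemma 5.1 with $m=d-1$ and $\varepsilon=\alpha^2/20$, ordered so that $t_1<\dots<t_N$. Put $k_i=1/\|w_i\|$ and $\omega_i=k_iw_i$. Fix $M$ with $M\ge k_i$ and $M\ge3\sup\|f_j\|$ for all $i,j$.

We take $\rho>0$ small, and then $h\in(0,\rho^2]$ small in terms of $\rho$. Constants in $O(\cdot)$ depend only on the data already fixed. Put $\sigma=M\rho\le\frac18$ and
$$K=\{(\zeta,s):0\le s\le1,\ \|\zeta\|\le2\sigma s,\ \langle\omega_i,\zeta\rangle\le\sigma s\text{ for all }i\}.$$
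Let
$$\nu_i=(\omega_i,-\sigma),\quad a_i=(\sigma\omega_i,1),\quad\tau_i=\sigma+\rho k_i\le2\sigma,\quad x_i=\rho t_ia_i+h\nu_i.$$
Then $a_i\perp\nu_i$. Near $\rho t_ia_i$, the set $K$ coincides with the half-space $\{\langle\nu_i,\cdot\rangle\le0\}$.

Let $B_i$ be the open ball with centre $x_i$ and radius $h/2$. For small $h$ these balls have disjoint closures. Define
$$Tx=P_Kx-\sum_i(h-2\|x-x_i\|)^+\tau_ia_i.$$
For small $h$, $T$ is a $2$-Lipschitz mapping into $K$. Outside the balls, $T=P_K$ and so $K\subset\Pi(x)$.

For $x\in B_i$, we have $x-P_Kx=y\nu_i$ with $y\ge h-\|x-x_i\|$. Thus $v_x$ is a positive multiple of
$$n(x)=\nu_i+\tau a_i=\big((1+\sigma\tau)\omega_i,\ \tau-\sigma\big)\quad\text{for some }\tau\in[0,\tau_i],$$
and $\tau=\tau_i$ at $x=x_i$. Also $\langle\nu_i,Tx\rangle=0$, so
$$0\le\langle n(x),Tx\rangle=\tau\langle a_i,Tx\rangle=O(\rho^2). \tag{5.2}$$

**Step 2. $\Lambda_N(T)\le6\varepsilon$.** Let $|Y|\le N$ and $x_0\in Y$. Some ball $B_j$ misses $Y\setminus\{x_0\}$. Write $Tx_0=(\zeta_0,s_0)$. If $s_0=0$, then $g=0$ is admissible at $x_0$ by (5.2).

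Otherwise, for $x=(\zeta,s)$ and $r=\|x-x_0\|$, put
$$G(x)=s_0\big(3\rho f_j(s/\rho),1\big),\qquad\vartheta=\min\Big\{1,\frac{\varepsilon r}{\sigma s_0}\Big\},\qquad g(x)=(1-\vartheta)Tx_0+\vartheta G(x).$$
The mapping $G$ is $3\varepsilon$-Lipschitz, takes values in $K$, and satisfies $\|G(x)-Tx_0\|\le3\sigma s_0$. Hence $g$ is $6\varepsilon$-Lipschitz, takes values in $K$, and has $g(x_0)=Tx_0$.

It remains to check that $g(x)\in\Pi(x)$ for $x\in B_i$ with $i\ne j$. For small $h$, (5.1) gives $\langle\omega_i,3f_j(s/\rho)\rangle\le-2k_i$ on $B_i$. Using (5.2) and $\tau-\sigma\le\rho k_i$, we get
$$\langle n(x),G(x)-Tx\rangle\le-s_0\rho k_i.$$
This settles the case $\vartheta=1$. Since $Tx_0\in K$, we also have
$$\langle n(x),Tx_0-Tx\rangle\le\tau\langle a_i,Tx_0-Tx\rangle\le8\sigma r.$$
So if $\vartheta<1$, then $\langle n(x),g(x)-Tx\rangle\le r(8M\rho-\varepsilon k_i/M)$, which is nonpositive for small $\rho$. Thus $g|_Y$ is admissible at $x_0$, and Lemma 2.2 applies.

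**Step 3. Every $2$-Lipschitz representation $S$ of $T$ has $S(0)\subset5\varepsilon\mathbb B$.** Let $u$ lie in the polar cone of $K$. For small $t>0$ we have $T(tu)=0$, so $S(tu)\subset\{\langle u,\cdot\rangle\le0\}$. Letting $t\to0$ and using the bipolar theorem, we see that $S(0)$ lies in the closed cone generated by $K$. Thus every $z_0=(\zeta,s)\in S(0)$ has $\|\zeta\|\le2\sigma s$. It suffices to prove that $s<4\varepsilon$.

Suppose that $s\ge4\varepsilon$. With $t_0=0$, choose successively $z_i=(\zeta_i,s_i)\in S(\rho t_ie_d)$ such that $\|z_i-z_{i-1}\|\le2\rho(t_i-t_{i-1})$. Then $s_i\ge4\varepsilon-O(\rho)$.

Since $\|x_i-\rho t_ie_d\|=O(\rho^2)$, the point $z_i$ lies within $O(\rho^2)$ of $\Pi(x_i)$. By (5.2),
$$(1+\sigma\tau_i)\langle\omega_i,\zeta_i\rangle+\rho k_is_i\le O(\rho^2).$$
For small $\rho$, independently of $S$ and $z_0$, this gives $\langle\omega_i,\zeta_i\rangle\le-2\varepsilon\rho k_i$. The mapping $t_i\mapsto\zeta_i/(2\varepsilon\rho)$ is then $\varepsilon^{-1}$-Lipschitz and satisfies all of (5.1), contrary to Lemma 5.1(a).

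**Step 4. The shear.** Let $A(\zeta,s)=\alpha se_1$, so that $\|A\|=\alpha$ and $A^2=0$. Put
$$\widetilde Tx=Ax+T(x-Ax).$$
The formula $\widetilde Sx=Ax+S(x-Ax)$ matches representations of $T$ with those of $\widetilde T$, and it does the same for their restrictions. By Step 2,
$$\Lambda_N(\widetilde T)\le\alpha+6\varepsilon(1+\alpha)\le2\alpha.$$

Suppose that $\widetilde T$ has a nonexpansive representation $\widetilde S$. Then $Sx=\widetilde S(x+Ax)-Ax$ is a $2$-Lipschitz representation of $T$. By Step 3, $\widetilde S(0)=S(0)\subset5\varepsilon\mathbb B$. Since $\widetilde Te_d\in\widetilde Se_d$,
$$\|\widetilde Te_d\|\le1+5\varepsilon=1+\alpha^2/4.$$
As $\rho\to0$, however, $K$ tends to the segment $[0,e_d]$ in the Hausdorff distance. Hence
$$\widetilde Te_d=\alpha e_1+P_K(e_d-\alpha e_1)\to\alpha e_1+e_d.$$
The limit has norm $\sqrt{1+\alpha^2}>1+\alpha^2/4$. This is a contradiction for small $\rho$.

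Finally, if $\dim H>d$, let $\pi$ be the orthogonal projection onto a copy of $\mathbb R^d$, and use $\widetilde T\circ\pi$. Composing representations with $\pi$ shows that $\Lambda_N$ does not increase. A nonexpansive representation $S$ of $\widetilde T\circ\pi$ would give the nonexpansive representation $x\mapsto\overline{\pi(Sx)}$ of $\widetilde T$ on $\mathbb R^d$, by (2.1). □

Theorems 3.2, 4.2 and 5.1 together give a zero–one law.

**Corollary 5.2.** *For every real Hilbert space $H\ne\{0\}$ and every $N\ge2$,*
$$\lim_{L\downarrow0}\ \sup\{\Lambda(T):T:H\to H,\ \Lambda_N(T)\le L\}=\begin{cases}0,&\text{if }\dim H<\infty\text{ and }N>2^{\dim H-1},\\1,&\text{otherwise.}\end{cases}$$

## 6. CONCLUSION

In any Hilbert space, the best approximation operators of Lipschitz mappings with closed convex values are characterized by a two-point inequality. Certifying a nonexpansive or contractive representation through the smallness of $\Lambda_N$ takes exactly $2^{d-1}+1$ points in $\mathbb R^d$, $d\ge2$, and no finite number suffices in infinite dimensions. For demicontractive self-mappings of closed convex sets, two points suffice again, with the sharp limiting constant $\frac{1+\kappa}{3+\kappa}$.

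We do not claim that the error terms in Theorems 3.2 and 4.1 are optimal. Mappings with nonconvex proximinal values, which [1] also allows, are not treated here.

## REFERENCES

[1] V.A. Uzor, T.O. Alakoya, O.T. Mewomo, Modified forward-backward splitting method for split equilibrium, variational inclusion, and fixed point problems, Appl. Set-Valued Anal. Optim. 5 (2023), 95-119.

[2] N. Shahzad, H. Zegeye, On Mann and Ishikawa iteration schemes for multi-valued maps in Banach spaces, Nonlinear Anal. 71 (2009), 838-844.

[3] Y. Song, Y.J. Cho, Some notes on Ishikawa iteration for multi-valued mappings, Bull. Korean Math. Soc. 48 (2011), 575-584.

[4] E.H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237-424.

[5] J.W. Daniel, The continuity of metric projections as functions of the data, J. Approx. Theory 12 (1974), 234-239.

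[6] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018), 1641-1705.

[7] P. Shvartsman, Lipschitz selections of set-valued mappings and Helly's theorem, J. Geom. Anal. 12 (2002), 289-324.

[8] H.H. Bauschke, H. Ouyang, X. Wang, Best approximation mappings in Hilbert spaces, arXiv:2006.02644.

[9] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[10] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337.

[11] R.T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966), 497-510.

[12] S.M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975), 271-273.
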